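# Optimal testing in mixed-effects FANOVA models with Lévy-driven random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study testing for a global trend in $m$ periodic curves observed in white noise of known level $\varepsilon$, when the random effects do not shrink with the noise. The random effects are moving averages of a Lévy process with an arbitrary, unknown law. Suppose that the kernel is known, its Fourier coefficients decay at order $\gamma>1/2$, and $m\ge 2\lfloor 2\gamma\rfloor+1$. We predict the average random effect from the differences between the curves, with no assumption on the trend. This gives a test whose rate over Besov balls is the white noise rate plus $\delta_\varepsilon/\sqrt m$, where $\delta_\varepsilon$ is an explicit functional of the Lévy law. For a stable law of index $a$, $\delta_\varepsilon\asymp\varepsilon^{(2-a)/(2-a+2a\gamma)}$. The rate is minimax for each subordinated Brownian motion, even if its law is known. For a general law, it is minimax over the laws of no greater activity. We also treat an unknown kernel in a Lipschitz parametric family, under a moment condition and with twice the minimal number of subjects. A randomization test then loses at most a logarithmic factor and $O(1/m)$ in the exponent, and keeps its level for all stationary random effects.

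*MSC:* Primary 62G10; Secondary 62G20, 60G51

*Keywords:* Besov spaces; Functional analysis of variance; Lévy processes; Minimax testing; Mixed effects; Wavelets

## 1. Introduction

Functional data often consist of accurate records of very few individuals. When the average of such curves shows a pattern, one has to decide whether it belongs to the population or to the individuals who happened to be sampled. In mixed-effects *functional analysis of variance* (FANOVA), this is the problem of testing for a global trend. Behind it lies a question of design: how far can more accurate measurements replace more subjects?

In the absence of random effects, optimal rates of testing were found by Ingster (1993) and Lepski and Spokoiny (1999), and adaptive tests by Spokoiny (1996). Abramovich and Angelini (2006) brought this theory to mixed models with sparse, non-Gaussian random effects, and proved that a test based on the average curve attains the white noise rate. In their theory the law of the random effects is known, and the variances of their wavelet coefficients are at most a multiple of the noise variance. The subjects therefore become identical as the noise vanishes. In their own physiological data, the subjects vary far more than the noise.

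For random effects of fixed size, the known minimax rates contain a term $m^{-1/2}$, where $m$ is the number of subjects, however accurately the curves are measured. See Cai and Yuan (2011) for estimation and Mostafaiy and Dawood (2026) for testing. These are worst-case rates over broad classes of processes, and the latter lower bound comes from a Gaussian submodel. They do not say what happens for a given non-Gaussian law.

We answer this question for moving averages driven by a Lévy process. These include non-Gaussian Matérn processes (Bolin, 2014), which Asar et al. (2020) use as random effects for longitudinal data. For a known kernel and a number of subjects above a fixed threshold, we replace $m^{-1/2}$ by $\delta_\varepsilon m^{-1/2}$, with $\delta_\varepsilon$ defined in (5) below. One test achieves this for all Lévy laws, without symmetry or moment conditions. We prove a matching lower bound for each subordinated Brownian motion, and over a natural class attached to any other law. The constants do not depend on the law.

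The gain comes from information that averaging discards. The differences between the curves do not involve the trend, yet they predict the *average* random effect. This works even for trends that are rougher than the random effects. We exhibit cases in which our test converges at a polynomial rate while no test based on the average curve is uniformly consistent.

Several ingredients have predecessors. Correcting a mean by a function of the differences goes back to Pitman (1939). It is known that the drift of a stable process can be estimated from noiseless observations on a bounded interval (Aït-Sahalia and Jacod, 2008; Masuda, 2009). Our smoothing step is a form of pre-averaging (Jacod et al., 2009), and our use of medians across scales is related to Donoho and Yu (2000).

Section 2 describes the model. Section 3 contains the prediction theorem, the tests and the lower bounds. Section 4 deals with unknown kernels and gives examples, and Section 5 discusses the limits of the results. Proofs are collected in the appendix.

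## 2. Testing in mixed-effects FANOVA models with Lévy-driven effects

### 2.1. The model and the hypothesis

We identify $[0,1)$ with the circle and observe

$$dY_l(t)=\{m_0+\mu(t)+V_l(t)\}\,dt+\varepsilon\,dW_l(t),\qquad l=1,\dots,m. \tag{1}$$

Here $m_0$ is an unknown constant, $\int\mu=0$, the $V_l$ are random effects and the $W_l$ are standard Wiener processes. All the $V_l$ and $W_l$ are independent. The two-way layout of Abramovich and Angelini (2006) reduces to (1) on averaging over treatments. That step loses nothing, since the treatment contrasts are independent of these averages and do not involve $\mu$.

The null hypothesis is $\mu\equiv0$. Put $\eta=\varepsilon/\sqrt m$. Throughout, $\varepsilon\le1$ is known and $\eta$ is below a small absolute constant. The number $m$ may be fixed or may grow.

### 2.2. The alternative set

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets, and let $\mu_{jk}=\langle\mu,\psi_{jk}\rangle$. Each $\psi_{jk}$ has frequencies only in $1\le|n|\le2^{j+1}$. The Besov ball $B^s_{p,q}(M)$ consists of the functions with zero integral for which the sequence $2^{j(s+1/2-1/p)}\|\mu_{j\cdot}\|_p$ has $\ell_q$-norm at most $M$. This norm is equivalent to the usual, rotation invariant one (Meyer, 1992).

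We assume $1\le p,q\le\infty$, with $s>1/p$ if $p<2$ and $s>1/4$ if $p\ge2$, and test

$$H_0:\mu\equiv0\quad\text{against}\quad H_1:\mu\in B^s_{p,q}(M),\ \|\mu\|_2\ge\rho .$$

Write
$$p'=\min(p,2),\qquad s'=s+\tfrac12-\tfrac1{p'},\qquad s''=s+\tfrac14-\tfrac1{2p'},\qquad r=\frac{4s''}{4s''+1}.$$

### 2.3. Model for the random effects

Let $L_1,\dots,L_m$ be independent copies of a Lévy process $L$ with Gaussian variance $\sigma^2$, Lévy measure $\nu$ and arbitrary drift. We take

$$V_l(t)=\int_0^1K(t-x)\,dL_l(x), \tag{2}$$

where $K$ is real and periodic, and its Fourier coefficients satisfy

$$c_0^{-1}\le(1+|n|)^{\gamma}|\hat K(n)|\le c_0,\qquad n\in\mathbb Z,\quad\gamma>1/2. \tag{3}$$

Then $V_l$ is a stationary random element of $L_2$. Its mean, if it exists, is a constant. Examples are the Ornstein–Uhlenbeck kernel $e^{-\kappa t}$, $0\le t<1$, for which $\gamma=1$, and the Matérn kernels $\hat K(n)=(\kappa^2+4\pi^2n^2)^{-\gamma/2}$.

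We measure the activity of $L$ by the function (cf. Pruitt, 1981)

$$G(u)=\frac{\sigma^2}{u^2}+\int\min\Big(1,\frac{x^2}{u^2}\Big)\nu(dx),\qquad u>0. \tag{4}$$

It is nonincreasing, while $u^2G(u)$ is nondecreasing and tends to $\sigma^2$ as $u\to0$. Define

$$u_j=\varepsilon2^{j(\gamma-1/2)},\qquad J^*=\min\{j\ge0:G(u_j)\le2^j\},\qquad\delta_\varepsilon=\varepsilon2^{\gamma J^*}. \tag{5}$$

Informally, $u_j$ is the smallest jump visible through the noise at resolution $2^{-j}$, and $J^*$ is the first level at which visible jumps are sparse.

For every $u>0$,
$$\sigma\le\delta_\varepsilon\le\max\{\varepsilon,\ \varepsilon(2G(u))^\gamma,\ 2^\gamma uG(u)^{1/2}\}.$$
The three upper bounds correspond to the cases $J^*=0$, $u_{J^*-1}\ge u$ and $u_{J^*-1}<u$. Thus $\delta_\varepsilon\to0$ as $\varepsilon\to0$ exactly when $\sigma=0$.

## 3. Main results

### 3.1. Error probabilities and rates

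For a test $\phi$, let $\alpha(\phi)$ and $\beta(\phi,\rho)$ be the suprema of its error probabilities under $H_0$ and $H_1$. Both suprema include $m_0$. Without random effects, the minimax rate of testing is $\eta^r$. In model (1)–(3), the relevant quantity is

$$\rho^*=\eta^{r}+\frac{\delta_\varepsilon}{\sqrt m}. \tag{6}$$

In this section $K$ is known. Fix an integer $d>2\gamma$; the smallest choice is $\lfloor2\gamma\rfloor+1$. Positive constants $c,C$ may depend on $\gamma,c_0,d$, the Besov parameters and the prescribed error probabilities. They never depend on $\varepsilon$, $m$ or the law of $L$.

### 3.2. Predicting the average random effect

Split the subjects into groups of size $2d-1$. Discarding the remainder changes $\eta$ by a factor of at most $\sqrt2$, so we assume that $2d-1$ divides $m$.

Let $e_0,e_1,\dots$ be independent and uniform on $[-1/4,1/4]$. The density $\Phi$ of $\sum_{h\ge0}2^{-h}e_h$ is even, infinitely differentiable and supported on $[-1/2,1/2]$. Regard $\Phi_j(t)=2^j\Phi(2^jt)$ as a function on the circle. For $i\ge j$, let $\omega_{ji}$ be the law of $\sum_{j\le h<i}2^{-h}e_h$. Then
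$$\Phi_j=\omega_{ji}*\Phi_i,\qquad \hat\Phi_j(n)\ge\cos(\pi/4)>1/2\quad\text{for }|n|\le2^{j-2}.$$

Define $\chi_j$ by $\hat\chi_j=\hat\Phi_j/\hat K$, and put
$$U_{lj}(t)=\int\chi_j(t-x)\,dY_l(x).$$
Within one group, let $\bar U_j$ and $X_j$ be the pointwise mean and median of the $U_{lj}$. Set
$$\Delta_j=\omega_{j,j+1}*X_{j+1}-X_j .$$
Adding a common signal to the curves of the group changes neither $\bar U_j-X_j$ nor $\Delta_j$. Both are therefore functions of the differences between the curves.

Given a starting level $J$, put $v_j=2^ju_j$ and $\lambda_j=(j-J+1)v_j$. Write $\operatorname{st}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$. For $j\ge J$, define

$$\tilde\ell_j=\operatorname{st}\big(\bar U_j-X_j,\ 2\lambda_j\mathbf 1\{j>J\}\big)-\sum_{i\ge j}\omega_{ji}*\operatorname{st}(\Delta_i,2\lambda_{i+1}). \tag{7}$$

The median fails where most subjects of the group jump at nearly the same time. The series in (7) corrects these failures using finer levels, at which the jumps separate.

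Let $\Pi$ be the projection on the frequencies $1\le|n|\le2^{\bar J}$, for an integer $\bar J\ge1$. Let $j(n)$ be the least $j\ge J$ with $2^j\ge4|n|$. The predictor for the group is the trigonometric polynomial with coefficients

$$\hat K(n)\,\hat{\tilde\ell}_{j(n)}(n)\big/\hat\Phi_{j(n)}(n),\qquad1\le|n|\le2^{\bar J}. \tag{8}$$

Let $\tilde V$ be the average of these predictors over the groups, and let $\bar Y$ be the average of all $m$ curves. The *corrected curve* is $Z=\Pi(d\bar Y/dt)-\tilde V$.

**Theorem 1.** *Assume (1)–(3), let $2d-1$ divide $m$, and let $J\ge J^*$. For every Lévy law and every $\mu\in L_2$, the series in (7) has almost surely finitely many nonzero terms, and*

$$Z=\Pi\mu+R+\eta\,\Pi\dot W,\qquad E\|R\|_2^2\le C\eta^2\big(2^{2\gamma J}+2^J\bar J^3\big). \tag{9}$$

*The remainder $R$ does not depend on $(m_0,\mu)$. The standard white noise $\dot W$ is independent of $R$ and the differences $Y_l-Y_{l'}$ taken together.*

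Note that $2^J\bar J^3\le2^{2\gamma J}+\bar J^{6\gamma/(2\gamma-1)}$. At $J=J^*$, the norm of $R$ is thus of order at most $\delta_\varepsilon/\sqrt m$, plus $\eta$ times a power of $\bar J$. It has a second moment even when $V_l$ has no moment of any order.

### 3.3. Minimax test

The level $J^*$ is unknown. We estimate it from an empirical characteristic function, in the spirit of Todorov and Tauchen (2012). Let

$$\Gamma_j=\exp\Big(\frac{\varepsilon^2\|\chi_j\|_2^2}{v_j^2}\Big)\int_0^1\cos\frac{U_{1j}(t)-U_{2j}(t)}{v_j}\,dt,$$
$$\hat J=\min\{j\ge0:\Gamma_i\ge1/2\text{ for all }i\ge j\}.$$

Compute $Z$ with $J=\hat J+A$ and $\bar J=J_\eta=\lceil\log_2\eta^{-2}\rceil$, and set
$$D^2=C_1\eta^2(2^{2\gamma J}+2^JJ_\eta^3).$$
The constants $A$ and $C_1$ are fixed in the proof and depend only on $\gamma,c_0,d,\alpha,\beta$.

For $0\le I<J_\eta$, put $t_j=2\sqrt{(j-I)_+}$ and

$$T_I(Z)=\Big\{\sum_{j<J_\eta}\sum_k\big(|\langle Z,\psi_{jk}\rangle|-\eta t_j\big)_+^2\Big\}^{1/2},\qquad c_I(x)=\sqrt{b_I+D^2}+\eta\sqrt{2x}, \tag{10}$$

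where $b_I=E\,T_I(\eta\Pi\dot W)^2$. This is a Lipschitz variant of the statistic of Spokoiny (1996). Finally, let
$$I(x)=\Big\lfloor\frac{4}{4s''+1}\log_2\frac1{\eta x^{1/4}}\Big\rfloor_+ .$$
With $x=\ln(4/\min(\alpha,\beta))$, our test is
$$\phi^*=\mathbf 1\{T_{I(x)}(Z)>c_{I(x)}(x)\}.$$

**Theorem 2.** *Assume (1)–(3), with $K$ known and $m\ge2d-1$. Let $\alpha,\beta\in(0,1)$. For every Lévy law,*
$$\alpha(\phi^*)\le\alpha,\qquad\beta(\phi^*,C\rho^*)\le\beta .$$

A *subordinated Brownian motion* is a Brownian motion evaluated at an independent subordinator. This class includes Brownian motion, compound Poisson processes with centred normal jumps, and the symmetric stable, normal inverse Gaussian and variance gamma processes.

**Theorem 3.** *Assume (1)–(3), $m\ge1$ and $\alpha+\beta<1$. There is $c>0$ with the following properties.*

*(i) If $L$ is a subordinated Brownian motion, no test satisfies*
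$$\alpha(\phi)\le\alpha,\qquad\beta(\phi,c\min(1,\rho^*))\le\beta, \tag{11}$$
*even if it uses the law of $L$.*

*(ii) Let $L$ be any Lévy process, with $G$ and $\rho^*$ given by (4) and (6). No test satisfies (11) simultaneously for all Lévy laws whose function (4) is at most $G$.*

Decreasing $G$ cannot increase $J^*$. Theorem 2 therefore holds uniformly over the class in (ii), and $\rho^*$ is the minimax rate in both settings whenever it is bounded.

The next result shows that the differences between the curves can be indispensable.

**Proposition 1.** *Assume (1)–(3). Suppose that $\nu(\mathbb R)=\infty$ and that $K-\hat K(0)$ has finite $B^s_{p,q}$-norm, as it does if $p=q=2$ and $s<\gamma-1/2$. Fix $m$, and let $\alpha+\beta<1$. There is $\rho_0>0$, not depending on $\varepsilon$, such that no test based on $\bar Y$ alone has $\alpha(\phi)\le\alpha$ and $\beta(\phi,\rho_0)\le\beta$.*

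### 3.4. Adaptive test

The Besov parameters enter $\phi^*$ only through $I(x)$. To dispense with them, take $x=\ln(4J_\eta/\min(\alpha,\beta))$ and let $\phi^{\rm a}$ reject if $T_I(Z)>c_I(x)$ for some $0\le I<J_\eta$.

**Theorem 4.** *Under the assumptions of Theorem 2, $\alpha(\phi^{\rm a})\le\alpha$ for every Lévy law. For every such law and every Besov ball of Section 2.2,*
$$\beta\Big(\phi^{\rm a},\ C\big\{\eta^r(\ln\ln\eta^{-2})^{r/4}+\delta_\varepsilon/\sqrt m\big\}\Big)\le\beta .$$

A loss of log–log type is unavoidable even without random effects (Spokoiny, 1996). It does not affect the second term.

## 4. Unknown kernels and examples

### 4.1. Unknown parameters of the kernel

So far both the level and the power rely on knowing $K$. We now give a test whose level requires only stationarity. It uses random rotations, as in Lotwick and Silverman (1982).

Let $\{K_\vartheta\}$ be indexed by a bounded subset of a Euclidean space. Suppose that each kernel satisfies (3), with a common $c_0$ and an order $\gamma(\vartheta)\in[\gamma_0,\gamma_1]$, where $\gamma_0>1/2$. Suppose also that $\gamma(\vartheta)$ and $\hat K_\vartheta(n)$ are Lipschitz in $\vartheta$, uniformly in $n$. The Matérn kernels with $(\kappa,\gamma)$ in a compact subset of $(0,\infty)\times(1/2,\infty)$ form such a family.

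Fix an integer $d>2\gamma_1$, let $m\ge4d-2$, and put
$$g=\big\lfloor\min\{m/(4d-2),\ \ln\eta^{-2}\}\big\rfloor .$$
Form $2g$ disjoint blocks of $m'$ subjects, where $m'$ is the largest possible multiple of $2d-1$. Let $T_I$ now denote the statistic (10) for the noise level $\eta_1=\varepsilon\sqrt{2/m'}$. Note that $\eta\le\eta_1\le\eta\sqrt{8g}$.

A *candidate* is a triple $(\vartheta,J,I)$, with $\vartheta$ in a minimal $\eta^{c_1}$-net of the parameter set, $0\le J\le J_\eta$ and $0\le I<J_{\eta_1}$. Let $\mathcal N$ be the number of candidates. For each candidate, compute the corrected curves $Z_1,\dots,Z_{2g}$ of the blocks, with $\bar J=J_\eta$ and the series in (7) stopped at $i=4J_\eta$. For $b=1,\dots,g$, put

$$p_b=\operatorname{Leb}\big\{\tau\in[0,1):T_I\big(Z_{2b-1}-Z_{2b}(\cdot+\tau)\big)\le T_I(Z_{2b-1}-Z_{2b})\big\}.$$

The test $\phi^{\rm rot}$ rejects if, for some candidate, at least half of the $p_b$ are at most
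$$y=\tfrac14(\alpha/\mathcal N)^{2/g}.$$

**Theorem 5.** *(i) If the $V_l$ in (1) are any independent random elements of $L_2$ with rotation invariant laws, then $\alpha(\phi^{\rm rot})\le\alpha$.*

*(ii) Fix $\iota\in(0,2]$ and $\beta\in(0,1)$. There are constants $c_1,c_2$, depending only on $\iota$, $d$ and the family, for which the following holds. If (2) holds with a kernel from the family and $E|L(1)|^\iota<\infty$, then*
$$\beta\Big(\phi^{\rm rot},\ C\eta^{-c_2/m}\sqrt{\ln\eta^{-2}}\;\rho^*\Big)\le\beta$$
*for all sufficiently small $\eta$. Here $C$ may also depend on $\iota$ and the family, and the required smallness of $\eta$ may depend on the law of $L$.*

For $m\ge\ln\eta^{-2}$, the cost of not knowing the kernel is thus at most a logarithmic factor. For fixed $m$, the loss in the exponent is $O(1/m)$.

### 4.2. Examples

Fix the law of $L$, a known kernel and $m\ge2d-1$, and let $\varepsilon\to0$. Solving (5) gives the following orders.

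| Driving process | $G(u)$ as $u\to0$ | $\delta_\varepsilon$ |
|---|---|---|
| With a Gaussian part | $u^{-2}$ | $1$ |
| Stable, index $a\in(0,2)$ | $u^{-a}$ | $\varepsilon^{(2-a)/(2-a+2a\gamma)}$ |
| Normal inverse Gaussian | $u^{-1}$ | $\varepsilon^{1/(1+2\gamma)}$ |
| Variance gamma | $\ln(1/u)$ | $\varepsilon\ln^\gamma(1/\varepsilon)$ |
| Compound Poisson | $1$ | $\varepsilon$ |

For a symmetric stable law, the white noise rate is attainable if and only if
$$a\le\frac{2}{1+8\gamma s''}.$$

For the Ornstein–Uhlenbeck kernel, five subjects suffice. Take Brownian, symmetric normal inverse Gaussian and symmetric variance gamma processes with equal variances. The three random effects have the same covariance function, but the minimax separations are of orders $1$, $\varepsilon^{1/3}$ and $\varepsilon^r$, respectively. The covariance function therefore does not determine how useful accurate measurements are.

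## 5. Concluding remarks

In the second term of (6), $m$ subjects do the work of $m/\delta_\varepsilon^2$ Gaussian ones. This quantifies the exchange between accuracy and replication in model (1)–(3). Theorem 1 makes no reference to testing or smoothness, so it may also be useful for other inference on the trend.

The results concern periodic curves observed continuously. Model (2) is a time-domain counterpart of the wavelet model of Abramovich and Angelini (2006) and does not contain it. The power bounds do not allow separate random intercepts or other additional random components. We have not optimized the constants or studied the tests numerically. The least number of subjects for which (6) is attainable remains open, as does the necessity of the loss in Theorem 5.

## Appendix

We use three standard inequalities (Boucheron et al., 2013, Chapters 3 and 5; Bogachev, 1998, Chapter 5).

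* If $F$ is a square integrable function of two independent inputs, its variance is at most the sum of its two expected conditional variances (Efron–Stein).
* If $F$ is a functional of standard white noise that is Lipschitz under $L_2$ shifts, then $\operatorname{Var}F\le E\|\nabla F\|^2$ (Poincaré).
* If its Lipschitz constant is $\eta$, each of the events $\pm(F-EF)\ge\eta\sqrt{2x}$ has probability at most $e^{-x}$ (concentration).

**Proof of Theorem 1.** Let $\bar V$ be the average of the $V_l$. Put $R=\Pi\bar V-\tilde V$ and $W=m^{-1/2}\sum_lW_l$. Both $R$ and the differences between the curves are functions of the $L_l$ and the $W_l-W_{l'}$, which are jointly independent of $W$. This gives the decomposition in (9).

We bound $R$ first for a single group. A common signal does not change $R$, so we may take $m_0+\mu=0$. Neither does the drift of $L$. We choose the drift so that $L$ is the sum of its Brownian part, its compensated jumps of size at most $u_J$, and its larger jumps. Then
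$$U_{lj}=\ell_{lj}+\zeta_{lj},\qquad\ell_{lj}=\Phi_j*dL_l,\qquad\zeta_{lj}=\varepsilon\chi_j*dW_l .$$
By (3) and the rapid decay of the Fourier transform of $\Phi$,

$$\varepsilon\sup_n|\hat\chi_j(n)|\le C2^{-j/2}v_j,\qquad\varepsilon\|\chi_j\|_2\le Cv_j,\qquad\varepsilon\|\chi_j'\|_2\le C2^jv_j. \tag{12}$$

Note that $2^{-j/2}v_j=\varepsilon2^{\gamma j}$, and put $\theta_j=2^{J-j}$. The lemmas used below are proved at the end of the appendix.

**Lemma 1.** *For $j\ge J$ and every $t$,*
$$P\Big(\sup_{|t'-t|\le2^{-j}}|U_{lj}(t')|\ge\lambda_j\Big)\le C\theta_j,\qquad E\min\{\ell_{lj}(t)^2,v_j^2\}\le C\theta_jv_j^2 .$$

Let $\mathcal B_j(t)$ be the event that the supremum in Lemma 1 is at least $\lambda_j$ for at least $d$ subjects of the group. By independence, $P(\mathcal B_j(t))\le C\theta_j^d$.

Split the median as $X_j=X_j^\circ+X_j^\bullet$, where $X_j^\bullet=\operatorname{st}(X_j,\lambda_j)$ and $|X_j^\circ|\le\lambda_j$. Outside $\mathcal B_j(t)$, the function $X_j^\bullet$ vanishes within distance $2^{-j}$ of $t$. Since $d\ge2$, we have $\sum_j2^j\theta_j^d<\infty$. By the Borel–Cantelli lemma, almost surely $X_j^\bullet\equiv0$ for all large $j$.

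Define
$$\Delta_i^\bullet=\omega_{i,i+1}*X_{i+1}^\bullet-X_i^\bullet,\qquad H_i=\operatorname{st}(\Delta_i,2\lambda_{i+1})-\Delta_i^\bullet .$$
We have $|\Delta_i-\Delta_i^\bullet|\le2\lambda_{i+1}$. Hence the series in (7) is finite, and

$$|H_i|\le4\lambda_{i+1},\qquad H_i(t)=0\ \text{ outside }\ \mathcal B_i(t)\cup\mathcal B_{i+1}(t). \tag{13}$$

The unbounded parts telescope: $\sum_{i\ge j}\omega_{ji}*\Delta_i^\bullet=-X_j^\bullet$. With bars denoting group means, it follows that

$$\bar\ell_j-\tilde\ell_j=F_j+\sum_{i\ge j}\omega_{ji}*H_i, \tag{14}$$

where
$$F_j=\bar\ell_j-\operatorname{st}\big(\bar U_j-X_j,2\lambda_j\mathbf 1\{j>J\}\big)-X_j^\bullet .$$

**Lemma 2.** *For $n\ne0$ and $i\ge J$,*
$$E|\hat H_i(n)|^2\le C2^{-i}\lambda_i^2\theta_i^d,\qquad E|\hat X_J^\circ(n)|^2\le C2^{-J}v_J^2 .$$
*Moreover, $\operatorname{Var}\Gamma_j\le C2^{-j}$ for all $j\ge0$.*

Replacing $\tilde\ell$ by $\bar\ell$ in (8) gives exactly the Fourier coefficients of $\Pi\bar V$. So (14) yields

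$$|\hat R(n)|\le2|\hat K(n)|\Big(|\hat F_{j(n)}(n)|+\sum_{i\ge J}|\hat H_i(n)|\Big). \tag{15}$$

Since $d>2\gamma$, Lemma 2 gives
$$\sum_{i\ge J}\big(E|\hat H_i(n)|^2\big)^{1/2}\le C\varepsilon\sum_{i\ge J}(i-J+1)2^{\gamma i-d(i-J)/2}\le C\varepsilon2^{\gamma J}.$$
Also $F_J=X_J^\circ-\bar\zeta_J$, so $E|\hat F_J(n)|^2\le C\varepsilon^22^{2\gamma J}$ by Lemma 2 and (12). As $\sum_n|\hat K(n)|^2\le C$, the terms $H_i$ and $F_J$ contribute at most $C\varepsilon^22^{2\gamma J}$ to $E\|R\|_2^2$.

Now let $j>J$. We always have $|F_j|\le3\lambda_j+|\bar\zeta_j|$. If $|U_{lj}(t)|<\lambda_j$ and $|\ell_{lj}(t)|\le v_j$ for all subjects of the group, then $F_j(t)=\bar\ell_j(t)$. By Lemma 1, this condition fails with probability at most $C\theta_j$. The Gaussian tail bound gives
$$E\,\bar\zeta_j(t)^2\mathbf 1\{|\bar\zeta_j(t)|>\lambda_j\}\le C\lambda_j^2\theta_j .$$
Together with the second bound of Lemma 1, these facts give $EF_j(t)^2\le C\lambda_j^2\theta_j$. If $j(n)=j$, then $|n|>2^{j-3}$. Parseval's identity therefore gives
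$$\sum_{n:\,j(n)=j}|\hat K(n)|^2E|\hat F_j(n)|^2\le C2^{-2\gamma j}\lambda_j^2\theta_j=C\varepsilon^22^J(j-J+1)^2 .$$
Summing over $J<j\le\bar J+2$ proves (9) for one group.

The construction commutes with rotations, and the laws of $dL_l$ and $dW_l$ are rotation invariant. Hence each group's remainder satisfies $E\hat R(n)=0$ for $n\ne0$. The groups are independent, so averaging divides the bound by their number $m/(2d-1)$. □

**Proof of Theorems 2 and 4.** We need two further lemmas.

**Lemma 3.** *For all sufficiently large even $A$, uniformly in the Lévy law and in $\varepsilon$,*
$$P(|\hat J-J^*|>A)\le C2^{-A/2}.$$

**Lemma 4.** *Let $Z=\Pi f+R+\eta\Pi\dot W$, with $\bar J\ge J_\eta$. Suppose that $R$ and $D$ are nonrandom, $\|R\|_2\le D$, and $x\ge1$.*

*(i) If $f=0$, then $P(T_I>c_I(x))\le e^{-x}$ for every $I$.*

*(ii) If $f\in B^s_{p,q}(M)$ and $\|f\|_2\ge C\{D+(\eta x^{1/4})^r+\eta\sqrt x\}$, then $P(T_I\le c_I(x))\le e^{-x}$ for $I=I(x)$.*

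Let $\mathcal E$ be the event that $J=\hat J+A$ lies in $[J^*,J^*+2A]$ and that $\|R\|_2\le D$. Apply Theorem 1 and Markov's inequality to each of the $2A+1$ fixed levels in this interval. With Lemma 3, this gives
$$P(\mathcal E^c)\le C2^{-A/2}+C(2A+1)/C_1 .$$
Choose $A$, and then $C_1$, so that the right side is at most $\min(\alpha,\beta)/2$. On $\mathcal E$,
$$D\le C\big(\delta_\varepsilon/\sqrt m+\eta J_\eta^{3\gamma/(2\gamma-1)}\big)\le C\rho^* .$$

The triple $(\mathbf 1_{\mathcal E},R,D)$ is independent of $W$, so Lemma 4 applies conditionally on it. This proves Theorem 2. For Theorem 4, sum the bound in (i) over the $J_\eta$ values of $I$, and use $x\le C\ln\ln\eta^{-2}$ in (ii). □

**Proof of Theorem 3.** (i) It suffices to treat the two terms of (6) separately.

For the first term, reveal the $V_l$. This leaves the white noise model at level $\eta$, and we recall the classical argument. Take an even $I$ with $2^I\asymp\eta^{-4/(4s''+1)}$.

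* If $p\ge2$, let $\mu_{Ik}=\pm c\eta2^{-I/4}$, with independent random signs.
* If $p<2$, divide level $I$ into $2^{I/2}$ equal blocks. Independently in each block, set one uniformly chosen coefficient to $\pm c\eta$, with a random sign.

All other coefficients are zero. In both cases the Besov norm is of order $c$ and $\|\mu\|_2\asymp c\eta^r$. The $\chi^2$-divergence of the mixture from the null is at most $\exp(\cosh c^2-1)-1$, which tends to zero with $c$.

For the second term, take $\mu(t)=\rho\sqrt2\cos2\pi t$, which lies in the ball for $\rho\le c$. Reveal the subordinators. Given its subordinator $S$, a curve is Gaussian, and $\int f\,dY$ has variance
$$Q(f)=\int h^2\,dS+\varepsilon^2\|f\|_2^2,\qquad h(x)=\int K(t-x)f(t)\,dt .$$
The conditional Kullback–Leibler divergence for one curve is
$$\mathrm{KL}=\tfrac12\sup_f\frac{\langle\mu,f\rangle^2}{Q(f)},$$
where the supremum is over real trigonometric polynomials. It is always at most $\rho^2/\varepsilon^2$.

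Put $\|h\|_{(\gamma)}^2=\sum_n(1+|n|)^{2\gamma}|\hat h(n)|^2$. By (3),
$$\|h\|_{(\gamma)}\le C\|f\|_2,\qquad|\langle\mu,f\rangle|\le C\rho|\hat h(1)|\le C\rho\|h\|_1 .$$
We use a random version of the sampling inequalities of approximation theory (e.g., Narcowich et al., 2005).

**Lemma 5.** *Let $N\ge1$ be an integer with $G(u)>N$. There are an event $\mathcal A$ and a variable $\Xi$, both determined by $S$, with $P(\mathcal A^c)\le Ce^{-cN}$ and $E\Xi\le C$. On $\mathcal A$, every real trigonometric polynomial $h$ satisfies*
$$\|h\|_1^2\le\Xi\Big(\frac1{Nu^2}\int h^2dS+N^{-2\gamma}\|h\|_{(\gamma)}^2\Big).$$

If $J^*\ge1$, apply the lemma with $N=2^{J^*-1}$ and $u=u_{J^*-1}$. Then $Nu^2=\varepsilon^2N^{2\gamma}\asymp\delta_\varepsilon^2$, so
$$E\,\mathrm{KL}\le C\rho^2\delta_\varepsilon^{-2}+C\rho^2\varepsilon^{-2}e^{-cN}\le C\rho^2\delta_\varepsilon^{-2}.$$
If $J^*=0$, the same bound holds because $\delta_\varepsilon=\varepsilon$. The divergence for $m$ curves is thus at most $Cm\rho^2/\delta_\varepsilon^2$. Take $\rho=c\min(1,\delta_\varepsilon/\sqrt m)$ and apply Pinsker's inequality.

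(ii) If $J^*\le1$, apply (i) to $L=0$. Otherwise put $u=u_{J^*-1}$, and consider the compound Poisson process with intensity $G(u)$ and $\mathrm N(0,u^2)$ jumps. Its function (4), say $G_1$, satisfies
$$G_1(v)\le G(u)\min(1,u^2/v^2)\le G(v)\qquad\text{for all }v>0 .$$
Since $E\min(1,\xi^2)>1/2$ for a standard normal $\xi$, we also have
$$G_1(u_{J^*-2})\ge G_1(u)\ge G(u)/2>2^{J^*-2}.$$
Its level (5) is therefore at least $J^*-1$. Applying (i) to this process completes the proof. □

**Proof of Proposition 1.** The average $\bar V$ has the form (2) with an infinite Lévy measure $\bar\nu$. Choose $x_1>0$ so that all rotations of $x_1(K-\hat K(0))$ lie in the Besov ball. For $0<x_0<x_1$, let $\Lambda=\bar\nu\{x_0\le|x|\le x_1\}$.

Draw $x$ from $\bar\nu$ restricted to this set and normalized. Draw $\tau$ uniformly, and put $m_0+\mu=xK(\cdot-\tau)$. This prior adds one point to the Poisson process of jumps in that range. The resulting point process has likelihood ratio $N/\Lambda$ with respect to the original one, where $N$ is the number of points.

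The total variation distance between the laws of $\bar Y$ under the null and under the mixture is therefore at most $\Lambda^{-1/2}$. Choose $x_0$ so that this is less than $1-\alpha-\beta$, and take $\rho_0=x_0\|K-\hat K(0)\|_2$. □

**Proof of Theorem 5.** (i) Fix a candidate. Under $H_0$, the curves $Z_b$ are independent and have rotation invariant laws, whether or not the candidate kernel is correct. Rotating $Z_{2b}$ by an independent uniform angle shows that $P(p_b\le y)\le y$. The $p_b$ are independent, so the level is at most $\mathcal N2^gy^{g/2}=\alpha$.

(ii) If $J^*>J_\eta$, then $\rho^*\ge1$ and the alternative is empty for large $C$. So assume $J^*\le J_\eta$ and take $J=J^*$.

For the true kernel, stopping the series (7) makes no difference, except with probability at most
$$Cm\sum_{i\ge4J_\eta}2^i\theta_i^2\le C2^{-J_\eta}.$$
Here we used $m\le\eta^{-2}\le2^{J_\eta}$.

Next we replace the true $\vartheta$ by the nearest point of the net. The predictors may be computed from the curves $Y_l-Y_1$. Let
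$$\Upsilon=\max_l\sum_n(1+|n|)^{-2}\Big|\int e^{-2\pi \mathrm i nt}\,d(Y_l-Y_1)(t)\Big| .$$
For $j\le4J_\eta+1$, the corresponding $U_{lj}$ are bounded in sup norm by $\eta^{-C}\Upsilon$, and are Lipschitz in $\vartheta$ with the same constant. The thresholds are $\eta^{-C}$-Lipschitz in $\vartheta$. Medians, soft thresholding in either argument, and convolution with a probability measure are all 1-Lipschitz in sup norm. Hence each predictor changes by at most $\eta^{c_1-C}(1+\Upsilon)$ in $L_2$, where $C$ depends only on $d$ and the family.

Split the symmetric process $L_l-L_1$ at jump size $z\ge1$. Chebyshev's inequality gives
$$P(\Upsilon>z)\le Cm\{G(z)+z^{-2}\}.$$
The moment condition is equivalent to $\int_{|x|>1}|x|^\iota\nu(dx)<\infty$ (Sato, 1999, Theorem 25.3), so $G(z)=O(z^{-\iota})$. Taking $z=\eta^{-3/\iota}$ and $c_1$ large makes the change at most $\eta$, with probability tending to one.

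For this candidate kernel, each $Z_b$ still has the decomposition (9) with an independent white noise, because the predictor uses only differences. By Theorem 1 and the preceding bounds, its remainder satisfies $\|R_b\|_2\le C\sqrt g\,\rho^*$ with probability at least $1-\beta/8$, for small $\eta$.

Condition on $R_{2b-1}$ and $R_{2b}$, and suppose that both satisfy this bound. For each $\tau$, the curve $Z_{2b-1}-Z_{2b}(\cdot+\tau)$ is as in Lemma 4, with noise level $\eta_1$ and $D=C\sqrt g\,\rho^*$. Its signal is
$$f_\tau=\mu-\mu(\cdot+\tau)\in B^s_{p,q}(CM),\qquad f_0=0 .$$

If $\|f_\tau\|_2<z\|\mu\|_2$, then the frequencies with $|1-e^{2\pi \mathrm i n\tau}|<\sqrt2z$ carry at least half of $\|\mu\|_2^2$. For uniform $\tau$, each $n\ne0$ has this property with probability at most $z$. By Markov's inequality,
$$P(\|f_\tau\|_2<z\|\mu\|_2)\le2z .$$

Take $z=e^{-x}=\beta y/16$, and the level $I(x)$ for the noise level $\eta_1$. Suppose that $z\|\mu\|_2\ge C\sqrt{gx}\,\rho^*$. Then the two parts of Lemma 4 bound the conditional mean of $p_b$ by $2z+2e^{-x}=\beta y/4$. Unconditionally, $P(p_b>y)\le\beta/2$. So more than half of the $p_b$ exceed $y$ with probability at most $\beta$.

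Finally, $\mathcal N$ is at most a fixed power of $\eta^{-1}$. The definition of $g$ then gives $\sqrt x/z\le Cy^{-2}\le C\eta^{-c_2/m}$ and $g\le\ln\eta^{-2}$. □

**Proof of Lemma 1.** For $j\ge J\ge J^*$, we have $G(u_j)\le G(u_J)\le2^J$. Write
$$\ell_{lj}=\ell^{(1)}+\ell^{(2)}+a_j,\qquad a_j=\int_{u_J<|x|\le u_j}x\,\nu(dx).$$
Here $\ell^{(1)}$ comes from the Brownian part and the compensated jumps of size at most $u_j$, and $\ell^{(2)}$ comes from the larger jumps. Then $|a_j|\le u_j2^J=\theta_jv_j$.

Let $\mathcal I=[t-2^{-j},t+2^{-j}]$. The process $\ell^{(2)}$ vanishes on $\mathcal I$, except with probability at most $3\cdot2^{-j}G(u_j)\le3\theta_j$. Next,
$$E\ell^{(1)}(t)^2\le\|\Phi_j\|_2^2\,u_j^2G(u_j)\le C\theta_jv_j^2,$$
and the derivative of $\ell^{(1)}$ satisfies the same bound multiplied by $4^j$.

The inequality $\sup_{\mathcal I}|f|\le|f(t)|+\int_{\mathcal I}|f'|$ now gives
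$$E\sup_{\mathcal I}(\ell^{(1)}+a_j)^2\le C\theta_jv_j^2 .$$
This proves the second assertion. It also shows that $P(\sup_{\mathcal I}|\ell_{lj}|\ge v_j/2)\le C\theta_j$.

By the same inequality and (12), the $k$th moment of $\sup_{\mathcal I}|\zeta_{lj}|$ is at most $(C\sqrt k\,v_j)^k$ for all $k\ge1$. Therefore
$$P\big(\sup_{\mathcal I}|\zeta_{lj}|\ge\lambda_j/2\big)\le Ce^{-c(j-J+1)^2}\le C\theta_j .\qquad\square$$

**Proof of Lemma 2.** By stationarity, $\hat H_i(n)$ has mean zero. We apply the Efron–Stein inequality to the two inputs $(L_l)$ and $(W_l)$.

Given $(W_l)$, the variable $H_i(t)$ depends only on the Lévy increments within distance $2^{-i}$ of $t$. Values at points more than $2^{1-i}$ apart are thus conditionally independent. By (13),
$$E\operatorname{Var}\{\hat H_i(n)\mid(W_l)\}\le C2^{-i}EH_i(0)^2\le C2^{-i}\lambda_i^2\theta_i^d .$$

Given $(L_l)$, shift the white noises in a direction $(w_l)$ with $\sum_l\|w_l\|_2^2=1$. The difference quotients of $H_i$ are bounded pointwise by
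$$2\varepsilon\sum_l\big(|\chi_i*w_l|+\omega_{i,i+1}*|\chi_{i+1}*w_l|\big).$$
By (12), this function is bounded and has $L_2$-norm at most $C2^{-i/2}v_i$.

Let $\mathcal T$ be the set of $t$ at which $\mathcal B_i(t)\cup\mathcal B_{i+1}(t)$ occurs. For $t\notin\mathcal T$, the difference quotients are eventually zero, since the complementary event is given by strict inequalities. By dominated convergence and the Cauchy–Schwarz inequality, the gradient of $\hat H_i(n)$ has squared norm at most $C2^{-i}v_i^2\operatorname{Leb}(\mathcal T)$. The Poincaré inequality gives
$$E\operatorname{Var}\{\hat H_i(n)\mid(L_l)\}\le C2^{-i}v_i^2\theta_i^d .$$

The other two bounds follow by the same argument, with $\mathcal T$ replaced by the whole circle. Indeed, $X_J^\circ(t)$ is bounded by $v_J$ and is 1-Lipschitz in each $U_{lJ}(t)$. The integrand in $\Gamma_j$ is bounded by 1 and is $v_j^{-1}$-Lipschitz, and the prefactor is bounded by (12). □

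**Proof of Lemma 3.** The prefactor in $\Gamma_j$ cancels the contribution of the white noise. By the Lévy–Khintchine formula,
$$-\ln E\Gamma_j=2^{-j}\Big[\frac{\sigma^2\|\Phi\|_2^2}{u_j^2}+2\iint\Big\{1-\cos\frac{x\Phi(t)}{u_j}\Big\}dt\,\nu(dx)\Big].$$

The function $z\mapsto\int\{1-\cos z\Phi(t)\}dt$ is bounded, continuous, positive for $z\ne0$, and of order $z^2$ near zero. It is bounded away from zero at infinity, by the Riemann–Lebesgue lemma on an interval where $\Phi'\ne0$. It is therefore comparable to $\min(1,z^2)$. Hence
$$e^{-Cx_j}\le E\Gamma_j\le e^{-cx_j},\qquad x_j=2^{-j}G(u_j).$$

Note that $x_{j+1}\le x_j/2$. For large $A$, we thus have $E\Gamma_j\ge3/4$ whenever $j\ge J^*+A$. Lemma 2 and Chebyshev's inequality give
$$P(\hat J>J^*+A)\le C\sum_{j\ge A}2^{-j}.$$

The event $\hat J<J^*-A$ is possible only if $J^*>A$. In that case take $j=J^*-A/2$. Then $x_j\ge2^{A/2-1}$, so $E\Gamma_j\le1/4$, and
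$$P(\hat J\le j)\le P(\Gamma_j\ge1/2)\le C2^{-j}\le C2^{-A/2}.\qquad\square$$

**Proof of Lemma 4.** The statistic $T_I$ is the Euclidean distance from the vector of coefficients to the box $\prod_{j,k}[-\eta t_j,\eta t_j]$. It is thus $\eta$-Lipschitz in the noise.

For a standard normal $\xi$, we have $E(|\xi|-t)_+^2\le e^{-t^2/2}$, which gives $b_I\le3\cdot2^I\eta^2$. Consider the even function
$$\Psi(z)=E(|z+\xi|-t)_+^2-E(|\xi|-t)_+^2 .$$
Its second derivative $2P(|z+\xi|>t)$ lies between $\mathbf 1\{|z|\ge t\}$ and 2. Hence
$$\tfrac12(|z|-t)_+^2\le\Psi(z)\le z^2 .$$
If $f=0$, it follows that $ET_I^2\le b_I+D^2$, and concentration proves (i).

For (ii), let $\mathcal D$ be the distance from the coefficients of $f+R$ to the box. The lower bound on $\Psi$ and the Poincaré inequality give
$$(ET_I)^2\ge b_I+\mathcal D^2/2-\eta^2 .$$
It suffices to have $ET_I\ge c_I(x)+\eta\sqrt{2x}$. On squaring, we see that this holds if

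$$\mathcal D\ge C\{D+\eta(2^Ix)^{1/4}+\eta\sqrt x\}. \tag{16}$$

On the Besov ball, $\sum_k|f_{jk}|^{p'}\le M^{p'}2^{-js'p'}$. Use $\min(|f_{jk}|,\eta t_j)^2\le(\eta t_j)^{2-p'}|f_{jk}|^{p'}$ for $j>I$. This gives
$$\mathcal D\ge\|f\|_2-D-C\eta^{1-p'/2}2^{-Is'p'/2}-C2^{-J_\eta s'} .$$

The assumptions of Section 2.2 imply $s''>1/4$ and $2s'\ge r$. So $I(x)<J_\eta$, and the last term is at most $C\eta^r$. Finally, $s'p'+1/2=p'(s''+1/4)$. For $I=I(x)$, both $\eta(2^Ix)^{1/4}$ and $\eta^{1-p'/2}2^{-Is'p'/2}$ are therefore at most $C(\eta x^{1/4})^r$. This proves (16). □

**Proof of Lemma 5.** The subordinator $S$ has drift $\sigma^2$ and a Lévy measure $\nu_S$ with $\nu=\int\mathrm N(0,z)\,\nu_S(dz)$ (Sato, 1999, Theorem 30.1). By Jensen's inequality,
$$G(u)\le\sigma^2/u^2+\int\min(1,z/u^2)\,\nu_S(dz).$$

Divide the circle into $N$ equal cells $\mathcal I_i$, indexed modulo $N$, and let $S_i$ be the increment of $S$ over $\mathcal I_i$. Since $1-e^{-z}\ge\min(1,z)/2$,
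$$Ee^{-S_i/u^2}\le e^{-G(u)/(2N)}\le e^{-1/2}.$$
Call a cell *heavy* if $S_i\ge u^2/4$. The cells are heavy independently, each with probability at least $1-e^{-1/4}$. The closure of a heavy cell contains a point $\tau_i$ with
$$h(\tau_i)^2\le4u^{-2}\int_{\mathcal I_i}h^2dS .$$

Let $w_i$ be the least $w\le N$ such that $d$ of the cells $\mathcal I_{i+2k}$, $0\le2k<w$, are heavy. Put $w_i=\infty$ if there is no such $w$. The binomial tail bound gives $P(w_i>w)\le Ce^{-cw}$ for $w\le N$. Hence $\mathcal A=\{\max_iw_i<\infty\}$ has the required probability.

Write $h=h_0+h_1$, where $h_0$ contains the frequencies $|n|\le N$. We claim that

$$N^{-2d}\|h_0^{(d)}\|_2^2+\frac1N\sum_i\sup_{\mathcal I_i}h_1^2\le CN^{-2\gamma}\|h\|_{(\gamma)}^2 . \tag{17}$$

For the first term this follows from $d\ge\gamma$. For the second, let $f_k$ be the part of $h$ with $2^kN<|n|\le2^{k+1}N$. Then
$$\frac1N\sum_i\sup_{\mathcal I_i}f_k^2\le\|f_k\|_2^2+\frac2N\|f_k\|_2\|f_k'\|_2\le C2^{k(1-2\gamma)}N^{-2\gamma}\|h\|_{(\gamma)}^2 .$$
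The square roots are summable over $k\ge0$ because $\gamma>1/2$. This proves (17).

Put
$$y_i=|h_0(\tau_i)|\,\mathbf 1\{\mathcal I_i\text{ heavy}\}+N^{1-d}\int_{\mathcal I_i}|h_0^{(d)}| .$$
By (17) and the choice of the $\tau_i$,

$$\frac1N\sum_iy_i^2\le C\Big(\frac1{Nu^2}\int h^2dS+N^{-2\gamma}\|h\|_{(\gamma)}^2\Big). \tag{18}$$

On $\mathcal A$, consider the interval formed by the $w_i$ cells starting at $\mathcal I_i$. There, $h_0$ differs from its Taylor polynomial of degree $d-1$ by at most $(w_i/N)^{d-1}$ times the integral of $|h_0^{(d)}|$ over the interval. The interval contains $d$ of the chosen points, at mutual distances at least $1/N$. Their Lagrange basis polynomials are bounded on it by $w_i^{d-1}$. Consequently,
$$\sup_{\mathcal I_i}|h_0|\le Cw_i^{2d}\sum_{0\le k<w_i}y_{i+k}.$$

Summing over $i$ gives
$$\|h_0\|_1\le\frac CN\sum_i\Omega_iy_i,\qquad\Omega_i=\sum_{k=0}^{N-1}w_{i-k}^{2d}\,\mathbf 1\{k<w_{i-k}<\infty\}.$$
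The tail bound on $w_i$ and Minkowski's inequality give $E\Omega_i^2\le C$. Also $\|h_1\|_1\le N^{-\gamma}\|h\|_{(\gamma)}$. The Cauchy–Schwarz inequality and (18) now prove the lemma, with $\Xi=C(1+N^{-1}\sum_i\Omega_i^2)$. □
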